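# A Characterization of Generalized Fictitious Play by Convergence in Polynomial $2\times n$ Games

Claude

*Autonomous unpublished manuscript*

**Abstract** Fictitious play approaches equilibrium in all nondegenerate $2\times n$ games. We prove a converse for $n\ge3$, allowing the payoffs of the player with $n$ strategies to be polynomial in the opponent's mixed strategy. We consider continuous time rules that depend on the player's own state and payoff vector, satisfy Lipschitz conditions, and respond to payoffs in every direction. If such a rule converges in all these games against even one Lipschitz rule that reacts to payoffs, it is a generalized fictitious play: the state moves straight toward a target determined by current payoffs alone. It converges against all monotone opponents if and only if, in addition, its discount rate is nonnegative. Consequently no Lipschitz rule with Nash stationarity and positive correlation converges in all polynomial $2\times3$ games. For smooth, positive, payoff-dependent switching rates satisfying a rank condition, bimatrix games already give the characterization.

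*Journal of Economic Literature* classification numbers: C72, C73, D83.

**Key words** Fictitious Play, Evolutionary Dynamics, Cycles.

## 1 Introduction

Brown's (1951) *fictitious play* converges in zero-sum games (Robinson, 1951) and in games with identical interests (Monderer and Shapley, 1996). It shares these successes with many other processes. For example, the dynamics of Brown and von Neumann (1950) and of Smith (1984) converge in both classes, see Hofbauer and Sandholm (2009) and Sandholm (2010).

Its failures are shared as well. Shapley (1964) found a $3\times3$ game in which it cycles. Hofbauer and Swinkels (1996), Hart and Mas-Colell (2003), Hofbauer and Sandholm (2011), and Milionis et al. (2023) obtained nonconvergence for whole classes of dynamics. Neither line of work singles out fictitious play.

A third group of results restricts the size of the game. Following Miyasawa (1961) and Sela (2000), Berger (2005) proved that fictitious play converges in nondegenerate $2\times n$ games. He observed that the process has a linear image in the plane which evolves autonomously. Benaïm and Hirsch (1999) and Liang et al. (2026) use planar arguments for variants of fictitious play in $2\times2$ games, and Wu et al. (2024) use a projection for a class of $3\times3$ games. It is natural to ask which other learning rules converge whenever one player has two strategies.

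We answer this for games in which the payoffs of the larger player are polynomial in the opponent's mixed strategy. Within a wide class of rules without additional memory, the only convergent ones are generalized forms of fictitious play (Theorems 1 and 2). Thus Berger's projection is, up to speed, *necessary* for convergence. If the rule is also required to rest exactly at best responses, then it is the best response dynamics, again up to speed. The Smith and Brown–von Neumann dynamics, the better reply dynamics, and even slightly tempered best response dynamics all have cycles with three strategies against two.

The scope of these results is as follows. The opponent's rule is Lipschitz. The degree of the polynomials is not bounded in advance. As in the definition of the fictitious play property, convergence refers to *every* path, and we do not claim that our cycles are attracting. For bimatrix games we prove the characterization only within a class of noisy revision protocols (Theorem 3).

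Sufficiency follows from a Lyapunov function. It is a relative of those used for gradient averaging in optimization by Ruszczyński (2019) and Chen et al. (2023). For necessity we build a game in which the player with two strategies oscillates over a short interval. Any failure of the projection property can be used to add energy to this oscillation or to remove it, and a fixed point argument then closes the orbit. Elementary geometry identifies the rules that remain.

Section 2 describes the games and rules, and Section 3 proves the characterization. Section 4 treats rules that rest at best responses. Section 5 turns to bimatrix games.

## 2 Games and Learning Rules

### 2.1 Notation

Player 1 has two strategies and puts weight $x\in[0,1]$ on the first. Player 2 has $n\ge3$ strategies. His state $q$ lies in the simplex $S_n$, whose vertices are $e_1,\dots,e_n$. We write $|c|=\sum_jc_j$ for the sum of the entries of a vector, $\|c\|$ for its Euclidean norm, and $T=\{v\in\mathbb R^n:|v|=0\}$. Let $\Pi\subset\mathbb R^n$ be the set of vectors with pairwise distinct entries.

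A *polynomial $2\times n$ game* is a pair $(a,B)$ with $a\in\mathbb R^n$ and a polynomial map $B:[0,1]\to\mathbb R^n$. The payoff advantage of player 1's first strategy is $y=a\cdot q$. The payoff vector of player 2 is $B(x)$.

Bimatrix games are the case of affine $B$. Polynomials of degree at most $k$ arise when player 2 faces $k$ opponents, drawn independently from a population in state $x$, whose own payoffs do not depend on one another. The game is *nondegenerate* if $a$ has no zero entry and $B(0),B(1)\in\Pi$. In a bimatrix game this excludes payoff ties against pure strategies.

### 2.2 Learning Rules

We study the dynamics

$$\dot x=G(x,a\cdot q),\qquad \dot q=V(q,B(x)). \tag{1}$$

A rule $G$ for player 1 is *graded* if

- it is locally Lipschitz, with $G(0,y)\ge0\ge G(1,y)$, and
- there are $x_0\in(0,1)$ and $y_0$ such that $G(x_0,y)$ has the sign of $y-y_0$ for $y$ near $y_0$.

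A graded rule is *monotone* if

$$G(x,y)=(1-x)\rho_+(y)-x\rho_-(y),$$

where the switching rates $\rho_\pm$ are nonnegative, $\rho_+$ is nondecreasing, and $\rho_-$ is nonincreasing. Examples are the Smith rule, $\rho_\pm(y)=\max\{\pm y,0\}$, and the *logit rule with speed* $\nu>0$,

$$G(x,y)=\nu\big((1+e^{-y})^{-1}-x\big).$$

A *rule* for player 2 is a locally Lipschitz map $V:S_n\times\Pi\to T$ with $V_j(q,\pi)\ge0$ whenever $q_j=0$. For $\pi$ in any bounded subset of $\Pi$, we require $V$ to be bounded and uniformly Lipschitz in $q$.

Jumps at payoff ties are permitted. At a tie $\pi$, the velocity may be any convex combination of limit points of $V(q,\pi')$ as $\pi'\to\pi$ in $\Pi$. Thus (1) is an upper semicontinuous differential inclusion with compact convex values, see Aubin and Cellina (1984).

The rule $V$ is *responsive* if for all $q\in S_n$ and $b\in\mathbb R^n$,

$$b\cdot q<\max_jb_j\quad\Longrightarrow\quad b\cdot V(q,\pi)>0\ \text{ for some }\pi\in\Pi. \tag{2}$$

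In words, a linear statistic that is not yet maximal can be raised by suitable payoffs. The best response, logit, Smith, and Brown–von Neumann rules are responsive. Purely imitative rules are not, because they never introduce unused strategies.

The pair $(G,V)$ is *convergent* if, in every nondegenerate polynomial game, every solution of (1) approaches the set of rest points. A *cycle* is a periodic solution along which $x$ is not constant. The pair is *acyclic* if no nondegenerate polynomial game has a cycle. A convergent pair is acyclic.

### 2.3 Generalized Fictitious Play

We call $V$ a *generalized fictitious play* (GFP) if

$$V(q,\pi)=s(q)\,\big(c(\pi)-|c(\pi)|\,q\big), \tag{3}$$

where $c:\Pi\to\mathbb R^n_+$ and $s:S_n\to(0,\infty)$ is Lipschitz. Whenever $c(\pi)\neq0$, the state heads straight for the target $c(\pi)/|c(\pi)|$, which does not depend on $q$.

Take $s=1$ and let $c(\pi)$ be the pure best response. Then (3) is the best response dynamics of Gilboa and Matsui (1991), that is, continuous fictitious play in logarithmic time. A smoothed best response gives smooth fictitious play (Fudenberg and Levine, 1998).

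Along a solution of (3), the vector $z=q/s(q)$ satisfies

$$\dot z=c-\mu z,\qquad \mu=s|c|+\dot s/s .$$

So $q$ is a normalized record of past responses, discounted at rate $\mu$. We say that the GFP has *nonnegative discount* if the homogeneous extension $\hat s(z)=|z|\,s(z/|z|)$ is nondecreasing in every coordinate. This holds if $s$ is constant. Expanding $\hat s(q+\tau c)\ge\hat s(q)$ for small $\tau>0$ shows that it implies

$$\dot s\ge-s^2|c|,\quad\text{that is,}\quad\mu\ge0, \tag{4}$$

at almost all times.

## 3 Convergent Rules in Polynomial $2\times n$ Games

**Theorem 1** *Let $n\ge3$ and let $V$ be a responsive rule. The following are equivalent.*

*(i) $(G,V)$ is convergent for every monotone $G$.*

*(ii) $(G,V)$ is acyclic whenever $G$ is a logit rule, of any speed.*

*(iii) $V$ is a GFP with nonnegative discount.*

The form (3) is forced already by a single opponent, which may be chosen to suit $V$.

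**Theorem 2** *Let $n\ge3$ and let $V$ be a responsive rule. If $(G,V)$ is acyclic for some graded $G$, then $V$ is a GFP.*

Clearly (i) implies (ii). We prove that (iii) implies (i), then Theorem 2, and finally that (ii) implies (iii).

### 3.1 Convergence

**Lemma 1** *If $G$ is monotone and $V$ is a GFP with nonnegative discount, then in every polynomial game every solution of (1) approaches the set of rest points.*

*Proof* Let $Y$ be a compact interval containing all $a_j$ in its interior. The function $P(x,y)=\int_0^yG(x,\eta)\,d\eta$ is convex in $y$ and affine in $x$. Let $h(x)$ be the smallest minimizer of $P(x,\cdot)$ on $Y$, and put

$$r(x,y)=P(x,y)-P(x,h(x)),\qquad J(x,y)=G(x,y)\,(y-h(x)).$$

Then $r$ is Lipschitz, and convexity gives $0\le r\le J$. At $y=a\cdot q$, we have $r=0$ exactly when $G=0$.

Payoff ties are covered by the inclusion in Section 2.2. Along a solution, $\dot q=s(q)(c-|c|q)$ with $c\in C(x)$, where $C(x)$ is the convex hull of the limit points of $c(\pi)$ as $\pi\to B(x)$. In a nondegenerate game there are ties at only finitely many $x$. *We prove the lemma, and use it, only for nondegenerate games;* its statement is to be read with this restriction. Define

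$$\Gamma(x)=\int_0^x\big[a\cdot c(B(\xi))-|c(B(\xi))|\,h(\xi)\big]d\xi,\qquad \Lambda=\frac{r}{s}-\Gamma .$$

We have $\dot x=0$ at almost all times at which $x$ is a tie point. Hence, almost everywhere,

$$G\dot y/s=G\,(a\cdot c-|c|y)=\dot\Gamma-|c|J .$$

The envelope theorem gives $\dot r=G\dot y-G\int_{h(x)}^y(\rho_++\rho_-)$. Therefore

$$\dot\Lambda=-|c|J-\frac Gs\int_{h(x)}^y(\rho_++\rho_-)-\frac{r\dot s}{s^2}. \tag{5}$$

This identity holds for any GFP.

If $G\ne0$, it has the sign of $y-h(x)$. Since $|G(x,\cdot)|\le\rho_++\rho_-$, the integral in (5) has absolute value at least $r$. With (4) we obtain

$$\dot\Lambda\le-|c|(J-r)-|G|r/s\le-|G|r/s .$$

Thus $|G|r$ is integrable in time. It is also Lipschitz in time, so it tends to zero, and $G=0$ on the limit set of the solution.

Through each point of the limit set there is a solution, defined for all real times, that stays in the limit set. On it $x=\bar x$ is constant, and so is $\Lambda$. We claim that $y$ is constant as well, or else that the point is a rest point for a more direct reason. To treat both cases together, note that on this solution

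$$\dot q=s(q)(c-|c|q),\qquad c\in C(\bar x).$$

If $0\in C(\bar x)$, zero velocity is allowed at every $q$, so the point is a rest point. Otherwise $s|c|$ is bounded below. The distance from $q$ to the compact convex set $\Sigma=\{c/|c|:c\in C(\bar x)\}$ then decays at an exponential rate. Since the solution is bounded for all negative times, it lies in $\Sigma$. Zero velocity is allowed at every $q\in\Sigma$, and $G=0$, so again the point is a rest point. □

### 3.2 Constructing Cycles

Fix a graded $G$, a responsive $V$, an interior state $\bar q$, and a vector $b\neq0$ with $b\cdot\bar q=0$. Assume that $y_0\neq0$ or that $b$ has no zero entry. Put $H=\{v\in T:b\cdot v=0\}$. For small $\varepsilon>0$ let

$$a=y_0\mathbf 1+\varepsilon^{-3}b,\qquad \eta=a\cdot q-y_0=\varepsilon^{-3}\,b\cdot q .$$

Then $a$ has no zero entry.

Write $\psi(\eta)=G(x_0,y_0+\eta)$, and restrict $\eta$ to an open interval around $0$ on which $\psi$ has the sign of $\eta$. We call $\Psi(\eta)=\int_0^\eta\psi$ the *energy*. A level $E>0$ is *admissible* if it is attained at two points $\eta_-(E)<0<\eta_+(E)$ of this interval. For such a level define

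$$\kappa(E)=\frac1{\psi(\eta_+(E))}+\frac1{|\psi(\eta_-(E))|}.$$

Continuity of $\psi$ gives $\kappa(E)\to\infty$ as $E\to0$.

A *mixture* is a finite convex combination of vector fields $V(\cdot,\pi)$ with $\pi\in\Pi$. By (2), the origin is interior, relative to $T$, to the convex hull of the vectors $V(\bar q,\pi)$. Hence there are $R>0$ and mixtures $F_u$ of a fixed finite set of fields, with weights affine in $u$, such that

$$F_u(\bar q)=u\qquad(u\in T,\ \|u\|\le R).$$

There are also $\pi_\pm\in\Pi$ whose fields $U_\pm=V(\cdot,\pi_\pm)$ satisfy $b\cdot U_\pm(\bar q)=\pm\beta_\pm$ with $\beta_\pm>0$.

Fix admissible levels $E_0<E_1$ and a number $\delta>0$. The construction has two parameters: $\theta\in[-1,1]$, and $w\in H$ with $\|w\|\le R$. Let $u\in H$ depend continuously on $\theta$. Let $F$ be a mixture of finitely many fixed fields whose weights depend continuously on $\theta$. We require

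$$b\cdot F(\bar q)=0,\qquad\|u\|\le R/3,\qquad\delta\kappa(E_1)\|F(\bar q)\|\le R/3. \tag{6}$$

Divide $[0,1]$ into seven consecutive zones, and let $\dot q$ be given by the following fields.

| Zone | Field | Length |
|---|---|---|
| 0 | $U_+$ | $x_0+\varepsilon^3E_0/\beta_+$ |
| 1 | $F_u$ | $\varepsilon^2/\kappa(E_0)$ |
| 2 | $U_+$ | $\varepsilon^3(E_1-E_0)/\beta_+$ |
| 3 | $F$ | $\varepsilon^2\delta$ |
| 4 | $U_-$ | $\varepsilon^3(E_1-E_0)/\beta_-$ |
| 5 | $F_w$ | $\varepsilon^2/\kappa(E_0)$ |
| 6 | $U_-$ | the remainder |

Together with $\dot x=G(x,a\cdot q)$, this defines the *test system*. We follow its solution through $(x_0,\bar q)$ forward and backward in time, and call the two parts the *branches*. All estimates below are for $\varepsilon\to0$ with the other data fixed, uniformly in $(\theta,w)$.

Consider times $|t|\le C\varepsilon^2$, as long as $\eta$ stays in a compact part of its interval. Both $x-x_0$ and $q-\bar q$ are then $O(\varepsilon^2)$, and

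$$\frac{d\Psi}{dt}=\varepsilon^{-3}\,(b\cdot\dot q)\,\big(\dot x+O(\varepsilon^2)\big). \tag{7}$$

In an even zone $b\cdot\dot q=\pm\beta_\pm+O(\varepsilon^2)$. So $\eta$ is monotone and the stay lasts $O(\varepsilon^3)$. The energy changes by $\pm\beta_\pm\varepsilon^{-3}$ times the displacement of $x$, with an error $O(\varepsilon^2)$. In an odd zone $b\cdot\dot q=O(\varepsilon^2)$, so the energy changes by only $O(\varepsilon)$.

Applying this zone by zone gives the following description.

- The forward branch has $\eta>0$, and the backward branch has $\eta<0$.
- Each leaves zone 0 with energy $E_0+o(1)$.
- Each crosses zones 1 to 5 from left to right, with $|\dot x|$ bounded below. Its energies in zones 1, 3, 5 are $E_0,E_1,E_0$, up to $o(1)$.
- Each then reaches $\eta=0$ transversally inside zone 6.

Denote the end points by $(x^+,q^+)$ for the forward branch and $(x^-,q^-)$ for the backward branch. The two branches together last $(2+\delta\kappa(E_1)+o(1))\varepsilon^2$. Any $C>2+\delta\kappa(E_1)$ therefore justifies the estimates.

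In zones 1 to 5, let $\varepsilon^2\Delta(x)$ be the value of $q$ on the forward branch minus its value on the backward branch, at the same $x$. We have $dq/dx=\dot q/\dot x$, and $\dot x$ has opposite signs on the two branches. Up to $o(1)$, therefore, $\Delta$ starts at $0$, is constant in the even zones, and changes linearly in zones 1, 3, 5 by $u$, $\delta\kappa(E_1)F(\bar q)$, and $w$. In particular

$$\varepsilon^{-2}(q^+-q^-)=u+\delta\kappa(E_1)F(\bar q)+w+o(1). \tag{8}$$

The left side belongs to $H$.

**Lemma 2** *Let $\varepsilon$ be sufficiently small. Let $\Theta(x,q)$ be continuous and strictly increasing in $x$, for $x$ in a neighborhood of $x_0$ and $b\cdot q=0$. Suppose that, for every $w$, the difference*

$$\Phi=\Theta(x^+,q^+)-\Theta(x^-,q^-)$$

*is positive at $\theta=1$ and negative at $\theta=-1$. Then $(G,V)$ has a cycle in a nondegenerate polynomial game.*

*Proof* We first replace the test systems by games, using the chattering approximation of control theory (Warga, 1972). Cut each odd zone into $N$ equal pieces. Divide each piece in proportion to the weights of the mixture, and assign the corresponding payoff vectors to the parts. Assign $\pi_\pm$ to the even zones. This gives a step function $f:[0,1]\to\Pi$, which depends continuously on $(\theta,w)$ in $L^1$. Let $B$ be its Kantorovich polynomial,

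$$B(x)=\sum_{k=0}^M\binom Mk x^k(1-x)^{M-k}\,(M+1)\int_{k/(M+1)}^{(k+1)/(M+1)}f .$$

The coefficients of $B$ are continuous in $(\theta,w)$, and its values lie in a fixed bounded set. As $M\to\infty$, it converges to $f$ uniformly away from the jumps, and uniformly in the parameters. For large $M$ we have $B(0)=\pi_+$ and $B(1)=\pi_-$. So the game is nondegenerate and has only finitely many tie points.

Let $I$ consist of zones 1 to 5, extended slightly at both ends so that $\dot x$ stays away from zero on both branches. On $I$ we use $x$ as the independent variable:

$$\frac{dq}{dx}=\frac{V(q,B(x))}{G(x,a\cdot q)}.$$

Near the branches, the right side is bounded and uniformly Lipschitz in $q$. Let $M\to\infty$ and then $N\to\infty$. Its integrals over subintervals of $I$, at fixed $q$, converge uniformly to those of the test system. By Gronwall's inequality the solutions converge uniformly too. Outside $I$, the payoffs converge uniformly to $\pi_\pm$, near which $V$ is Lipschitz.

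Hence the end points $(x^\pm,q^\pm)$ in the games approximate those of the test system, uniformly in $(\theta,w)$. They are continuous in $(\theta,w)$ by the same argument and dominated convergence. Fix an approximation that preserves the signs of $\Phi$ at $\theta=\pm1$ and the strict inequality

$$\|w-\varepsilon^{-2}(q^+-q^-)\|<R,$$

which holds by (6) and (8). The continuous map

$$(\theta,w)\mapsto\Big(\max\{-1,\min\{1,\theta-\Phi\}\},\ \ w-\varepsilon^{-2}(q^+-q^-)\Big)$$

sends the parameter set into itself. By Brouwer's theorem it has a fixed point. The signs of $\Phi$ exclude $\theta=\pm1$ there. So $\Phi=0$ and $q^+=q^-$, and therefore $x^+=x^-$. The two branches join to form a cycle. □

The next lemma is an infinitesimal form of the projection property.

**Lemma 3** *Let $(G,V)$ be acyclic, and let $\bar q$ and $b$ be as above. If a mixture $F$ is differentiable at $\bar q$ and $b\cdot F(\bar q)=0$, then $b\cdot DF(\bar q)v=0$ for all $v\in H$.*

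*Proof* Write $\ell(v)=b\cdot DF(\bar q)v$, and suppose that $\ell(v)>0$ for some $v\in H$. We may assume $\|v\|\le R/3$. Put $u=\theta v$ and fix an admissible $E_1$. Choose $\delta$ so small that (6) holds and

$$\delta\kappa(E_1)\,|\ell(F(\bar q))|\le\ell(v).$$

Each branch starts and ends with zero energy. Integrate (7) along both branches and subtract. The contributions of zones 0, 2, 4 cancel up to $O(\varepsilon^2)$. Zone 6 contributes $-\beta_-\varepsilon^{-3}(x^+-x^-)+O(\varepsilon^2)$. By differentiability at $\bar q$, zone 3 contributes

$$\varepsilon^{-1}\int_{\text{zone }3}\ell(\Delta(x))\,dx+o(\varepsilon)=\varepsilon\Big(\delta\theta\ell(v)+\tfrac12\delta^2\kappa(E_1)\ell(F(\bar q))\Big)+o(\varepsilon).$$

In zones 1 and 5 we use the Lipschitz bound and $\|\Delta\|\le2R$. Their contribution has absolute value at most $\varepsilon C_0/\kappa(E_0)+o(\varepsilon)$, where $C_0$ does not depend on $E_0$. Altogether,

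$$\big|\beta_-\varepsilon^{-4}(x^+-x^-)-\delta\theta\ell(v)\big|\le\tfrac12\delta\ell(v)+\frac{C_0}{\kappa(E_0)}+o(1).$$

Choose $E_0$ small, and then $\varepsilon$. At $\theta=\pm1$, the difference $x^+-x^-$ now has the sign of $\theta$. Lemma 2 with $\Theta=x$ yields a cycle, a contradiction. □

### 3.3 The Form of the Rule

*Proof of Theorem 2* Let $\mathcal L$ be the linear span of the fields $V(\cdot,\pi)$ with $\pi\in\Pi\cap\mathbb Q^n$. By continuity, (2) holds with rational $\pi$. By Rademacher's theorem, at almost every interior point all members of $\mathcal L$ are differentiable.

*Step 1: Projections.* Fix a nonconstant vector $b$. Subtracting a constant from its entries does not change its action on $T$. For almost every $\bar q$, the vector $b-(b\cdot\bar q)\mathbf 1$ has no zero entry, so Lemma 3 applies.

Its conclusion extends to each $F\in\mathcal L$ with $b\cdot F(\bar q)=0$. To see this, write $F=F^1-F^2$, where $F^1,F^2$ are nonnegative combinations of the generating fields. By (2), we can add the same nonnegative multiple of a generating field to both so that $b\cdot F^1(\bar q)=b\cdot F^2(\bar q)=0$. Each is then a multiple of a mixture.

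For arbitrary $F,\tilde F\in\mathcal L$, apply this to $(b\cdot\tilde F(\bar q))F-(b\cdot F(\bar q))\tilde F$. It follows that the ratio $(b\cdot F)/(b\cdot\tilde F)$ has derivative zero along $H$ almost everywhere on its domain. Being locally Lipschitz, it is locally constant on each slice $\{b\cdot q=\text{const}\}$.

At every interior point some denominator is nonzero, and the slices are convex. Hence, for distinct interior $q,q'$ with $b\cdot q=b\cdot q'$, there is $\lambda>0$ such that

$$b\cdot F(q')=\lambda\,b\cdot F(q)\qquad\text{for all }F\in\mathcal L.$$

Now vary $b$, modulo constants, in the orthogonal complement of $q'-q$. The functionals $F\mapsto b\cdot F(q)$ and $F\mapsto b\cdot F(q')$ depend linearly and injectively on $b$. Two injective linear maps that are proportional at every point have a common factor of proportionality. So $\lambda=\lambda(q,q')$ does not depend on $b$, and

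$$F(q')-\lambda(q,q')F(q)\in\mathbb R\,(q'-q)\qquad\text{for all }F\in\mathcal L. \tag{9}$$

*Step 2: The speed.* Fix an interior point $q^0$. At $e_1$, every generating field has nonpositive first component, and by (2) one has negative first component. Add to that field a nonnegative combination that cancels its value at $q^0$. This gives $Z\in\mathcal L$ with $Z(q^0)=0$ and $Z_1(e_1)<0$.

By (9), $Z(q)=s(q)(q^0-q)$ for a continuous function $s$ on the interior with $q^0$ removed. This function is positive near $e_1$. If $q^0,q,q'$ are not collinear, then (9) applied to $Z$ gives

$$s(q')=\lambda(q,q')\,s(q).$$

Thus $s>0$ throughout. For $F\in\mathcal L$ put $\hat F=F/s$. Then (9) says that $\hat F(q')-\hat F(q)$ is a scalar multiple of $q'-q$. By continuity this also holds when $q,q'$ are collinear with $q^0$.

*Step 3: The target.* Sum the differences of $\hat F$ around a nondegenerate triangle. The sum is zero, so the three scalar multiples coincide. Since $n\ge3$, any two segments are linked by a chain of such triangles, and the multiple is a constant. As $\hat F$ takes values in $T$, it follows that $\hat F(q)=c-|c|q$ for some $c\in\mathbb R^n$.

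These affine fields have no common zero in $S_n$. Otherwise they would all be proportional, contrary to (2) at interior points. Near any point of $S_n$ we can therefore write $s=F\cdot\hat F/\|\hat F\|^2$ for a suitable $F$. So $s$ extends to a Lipschitz function on $S_n$. It has no zero, because by (2) some field is nonzero at each point.

This gives the formula (3) for rational $\pi$, and by continuity for all $\pi\in\Pi$. Finally, on the face $q_j=0$ we have $0\le V_j=s\,c_j(\pi)$, so $c(\pi)\ge0$. □

### 3.4 The Discount Rate

*Proof of Theorem 1* Lemma 1 shows that (iii) implies (i). Assume (ii). By Theorem 2, $V$ is a GFP.

The convex hull of its targets is dense in $S_n$. Otherwise some $b$ would satisfy $b\cdot\sigma\le b\cdot q<\max_jb_j$ for a suitable $q$ and all targets $\sigma$, contradicting (2).

Suppose that $\hat s$ is not nondecreasing. Then one of its partial derivatives is negative at some interior point $\bar q$ of differentiability. By the density just shown, there is $\pi\in\Pi$ with

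$$\nabla\hat s(\bar q)\cdot c(\pi)<0.$$

Since $n\ge3$, we can choose $b\ne0$ orthogonal to $\bar q$ and to $V(\bar q,\pi)$. Let $G$ be the logit rule with a speed $\nu$ so small that

$$\nu+\nabla\hat s(\bar q)\cdot c(\pi)<0. \tag{10}$$

Take $x_0\neq1/2$, so that $y_0\ne0$. In the test system put

$$u=0,\qquad F=\tfrac{1-\theta}2F_0+\tfrac{1+\theta}2V(\cdot,\pi).$$

A mixture of fields (3) has the same form, with $c$ averaged. So (5) holds in the test system, with $\Gamma$ defined from these averages. For the logit rule it reads

$$\dot\Lambda=-(\nu+s|c|)J/s-r\dot s/s^2 .$$

Near $x_0$ we have $h(x)=\log(x/(1-x))$. Along the branches, therefore, $r=\Psi(\eta)+o(1)$ and $J=\eta\psi(\eta)+o(1)$.

Write $\bar s=s(\bar q)$, and let $J_\pm$ be the value of $\eta\psi(\eta)$ at $\eta_\pm(E_1)$. Up to $o(\varepsilon^2)$, the branches spend the times $\tau_\pm=\varepsilon^2\delta/|\psi(\eta_\pm(E_1))|$ in zone 3. During these times $r=E_1+o(1)$ and $\dot s$ is bounded. Differentiability of $s$ at $\bar q$ shows that $\Lambda$ changes, in forward time, by

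$$-\frac{\tau_\pm}{\bar s}\Big[(\nu+\bar s|c|)J_\pm+E_1\,\nabla s(\bar q)\cdot(c-|c|\bar q)\Big]+o(\varepsilon^2), \tag{11}$$

where $c$ is the vector belonging to $F$.

At $\theta=-1$ we have $c-|c|\bar q=0$, so both brackets are positive. Now consider $\theta=1$. For the logit rule every level is admissible, and $\psi$ has finite nonzero limits at $\pm\infty$. Thus $J_\pm/E_1\to1$ as $E_1\to\infty$. The brackets divided by $E_1$ then tend to the left side of (10). Fix $E_1$ so that both are negative, and fix $\delta$ satisfying (6).

The even zones change $\Lambda$ by $O(\varepsilon^3)$. Zones 1 and 5 take total time $(2+o(1))\varepsilon^2$, and $r$ and $J$ are as small there as we wish if $E_0$ is small. Choose $E_0$, and then $\varepsilon$, so that (11) dominates. The difference $\Lambda(x^+,q^+)-\Lambda(x^-,q^-)$ is then positive at $\theta=1$ and negative at $\theta=-1$.

In zone 6, on $\{b\cdot q=0\}$, the function $\Lambda$ differs by a constant from

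$$\Theta(x,q)=\frac{r(x,y_0)}{s(q)}-\int_{x_0}^x\big[a\cdot c(\pi_-)-|c(\pi_-)|\,h(\xi)\big]d\xi .$$

Near $x_0$ we have $\partial_x\Theta=\varepsilon^{-3}\beta_-/\bar s+O(1)>0$. Lemma 2 gives a cycle, contradicting (ii). □

## 4 Rules That Rest at Best Responses

For $\pi\in\Pi$, let $j(\pi)$ be the index of the largest entry. Call $V$ *exact* if $e_{j(\pi)}$ is the only zero of $V(\cdot,\pi)$, for every $\pi\in\Pi$.

**Corollary 1** *Let $n\ge3$, and let $V$ be responsive and exact. If $(G,V)$ is convergent in polynomial games for some graded $G$, then*

$$V(q,\pi)=s(q)\,k(\pi)\,(e_{j(\pi)}-q)$$

*with positive functions $s$ and $k$.*

*Proof* Theorem 2 gives (3). Exactness forces $c(\pi)$ to be a positive multiple of $e_{j(\pi)}$. □

Conversely, the best response dynamics is convergent against every monotone $G$, by Lemma 1.

Corollary 1 excludes rules that are very close to it. Suppose that users of strategy $i$ switch to the best response at rate $\varphi(\max_j\pi_j-\pi_i)$, as in the tempered dynamics of Zusai (2018). Let $\varphi$ be Lipschitz, and positive on $(0,\infty)$. Unless $\varphi$ is constant, there is a cycle against every graded opponent. The same holds for the rule that switches to each better strategy at rate one.

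Two standard conditions on a rule defined for all $\pi\in\mathbb R^n$ are the following (Sandholm, 2010). *Nash stationarity* requires that $V(q,\pi)=0$ exactly when $q$ is a best response to $\pi$. *Positive correlation* requires $\pi\cdot V(q,\pi)>0$ whenever $V(q,\pi)\ne0$.

**Corollary 2** *Let $n\ge3$. Let the rule $V$ be locally Lipschitz on $S_n\times\mathbb R^n$ and satisfy Nash stationarity and positive correlation. Then for every graded $G$ there is a nondegenerate polynomial $2\times n$ game with a cycle.*

*Proof* Taking $\pi$ close to $b$ verifies (2). Suppose that $(G,V)$ is acyclic. By Theorem 2 and exactness, $V$ has the form in Corollary 1. Approach $\pi=(1,1,0,\dots,0)$ through vectors with best response 1, and then through vectors with best response 2. By continuity, $V(e_3,\pi)$ is a multiple of both $e_1-e_3$ and $e_2-e_3$. Hence it is zero, contradicting Nash stationarity. □

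## 5 Bimatrix Games

For noisy revision protocols, affine payoffs are enough. Let users of strategy $i$ switch to $j\ne i$ at a smooth rate $\rho_{ij}(\pi)>0$, so that

$$V_j(q,\pi)=\sum_{i\ne j}\big(q_i\rho_{ij}(\pi)-q_j\rho_{ji}(\pi)\big). \tag{12}$$

For each $\pi$ there is a unique rest point $\sigma(\pi)$, and it depends smoothly on $\pi$.

**Theorem 3** *Let $n\ge3$, let $V$ be given by (12), and assume that $D\sigma$ has rank $n-1$ on a dense set. Let $G$ be a logit rule of any fixed speed. Then all solutions approach the set of rest points in all nondegenerate $2\times n$ bimatrix games if and only if $\rho_{ij}$ does not depend on $i$.*

*Proof* If $\rho_{ij}=c_j$, then (12) is (3) with $s=1$, and Lemma 1 applies.

Otherwise choose $\bar\pi$ at which some $\rho_{ij}$ depends on $i$ and $D\sigma$ has rank $n-1$. Put $\bar q=\sigma(\bar\pi)$. Let $L$ be the restriction of the linear map $V(\cdot,\bar\pi)$ to $T$. By the Perron–Frobenius theorem its eigenvalues have negative real parts. It is not a scalar map, since $L=-kI$ would give $\rho_{ij}(\bar\pi)=V_j(e_i,\bar\pi)=k\bar q_j$.

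The derivative $D_\pi V(\bar q,\bar\pi)=-L\,D\sigma(\bar\pi)$ maps onto $T$. We can therefore choose $d\in\Pi$ such that $m=D_\pi V(\bar q,\bar\pi)d$ and $Lm$ are linearly independent. For $x_0\in(0,1)$ and $b$ with $b\cdot\bar q=0$, define

$$B(x)=\bar\pi+(x-x_0)d,\qquad a=\log\frac{x_0}{1-x_0}\,\mathbf 1+\frac{b}{\nu x_0(1-x_0)} .$$

Then $(x_0,\bar q)$ is a rest point, with linearization

$$\dot\xi=-\nu\xi+b\cdot v,\qquad\dot v=Lv+\xi m .$$

Let $K$ be the span of $m,Lm,L^2m,\dots$, with dimension $k\ge2$. Let $\chi$ be the characteristic polynomial of $L|_K$. The space $\mathbb R\times K$ is invariant under the linearization, and the eigenvalues on the quotient are eigenvalues of $L$. On $\mathbb R\times K$ the characteristic polynomial is

$$(z+\nu)\chi(z)-\chi(z)\,b\cdot(zI-L)^{-1}m .$$

The second term is a polynomial of degree less than $k$. Expansion in powers of $1/z$ shows that it vanishes only if $b$ annihilates $K$. By counting dimensions, it ranges over all such polynomials as $b$ varies. Hence we can obtain any real monic polynomial of degree $k+1$ whose roots sum to $\tau=\operatorname{tr}(L|_K)-\nu<0$.

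Choose $b$, smoothly in a parameter $\alpha$, so that the roots are $\alpha\pm\mathrm i$ and $(\tau-2\alpha)/(k-1)$, the latter with multiplicity $k-1$. The linearization does not involve $x_0$, so we can choose $x_0$ to make the game nondegenerate for $\alpha$ near zero.

At $\alpha=0$ a simple pair of eigenvalues crosses the imaginary axis transversally, and all other eigenvalues have negative real parts. Under these conditions the Hopf bifurcation theorem (Marsden and McCracken, 1976) yields small periodic orbits for some $\alpha$ near zero, tangent to the critical eigenspace. Since $\mathrm i$ is not an eigenvalue of $L$, the coordinate $x$ varies along them. They are cycles. □

For example, the rates $e^{\pi_j}/\sum_le^{\pi_l}$ and $e^{\pi_j}/(e^{\pi_i}+e^{\pi_j})$ give the same rest points in every game. Against a logit opponent, the first rule converges in all nondegenerate $2\times n$ bimatrix games. The second has a cycle in a $2\times3$ bimatrix game.

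## References

1. Aubin, J.-P. and Cellina, A. (1984). *Differential Inclusions.* Berlin, Springer.
2. Benaïm, M. and Hirsch, M. W. (1999). Mixed equilibria and dynamical systems arising from fictitious play in perturbed games. *Games and Economic Behavior* **29**, 36-72.
3. Berger, U. (2005). Fictitious play in $2\times n$ games. *Journal of Economic Theory* **120**, 139-154. Preprint, February 2003.
4. Brown, G. W. (1951). Iterative solution of games by fictitious play. In *Activity Analysis of Production and Allocation* (T. C. Koopmans, Ed.), New York, Wiley.
5. Brown, G. W. and von Neumann, J. (1950). Solutions of games by differential equations. *Annals of Mathematics Studies* **24**, 73-79.
6. Chen, L., Liu, B., Liang, K. and Liu, Q. (2023). Lion secretly solves constrained optimization, as Lyapunov predicts. arXiv:2310.05898.
7. Fudenberg, D. and Levine, D. K. (1998). *The Theory of Learning in Games.* Cambridge, MIT Press.
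8. Gilboa, I. and Matsui, A. (1991). Social stability and equilibrium. *Econometrica* **59**, 859-867.
9. Hart, S. and Mas-Colell, A. (2003). Uncoupled dynamics do not lead to Nash equilibrium. *American Economic Review* **93**, 1830-1836.
10. Hofbauer, J. and Sandholm, W. H. (2009). Stable games and their dynamics. *Journal of Economic Theory* **144**, 1665-1693.
11. Hofbauer, J. and Sandholm, W. H. (2011). Survival of dominated strategies under evolutionary dynamics. *Theoretical Economics* **6**, 341-377.
12. Hofbauer, J. and Swinkels, J. (1996). A universal Shapley example. Mimeo.
13. Liang, H., Mohammadi, S. and Zhang, K. (2026). Fictitious play when agents are not expected-utility maximizers: a geometric analysis in 2-action games. arXiv:2611.17286.
14. Marsden, J. E. and McCracken, M. (1976). *The Hopf Bifurcation and Its Applications.* New York, Springer.
15. Milionis, J., Papadimitriou, C., Piliouras, G. and Spendlove, K. (2023). An impossibility theorem in game dynamics. *Proceedings of the National Academy of Sciences* **120**.
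16. Miyasawa, K. (1961). On the convergence of the learning process in a $2\times2$ non-zero-sum two person game. Research Memorandum No. 33, Princeton University.
17. Monderer, D. and Shapley, L. S. (1996). Fictitious play property for games with identical interests. *Journal of Economic Theory* **68**, 258-265.
18. Robinson, J. (1951). An iterative method of solving a game. *Annals of Mathematics* **54**, 296-301.
19. Ruszczyński, A. (2019). Convergence of a stochastic subgradient method with averaging for nonsmooth nonconvex constrained optimization. arXiv:1912.07580.
20. Sandholm, W. H. (2010). *Population Games and Evolutionary Dynamics.* Cambridge, MIT Press.
21. Sela, A. (2000). Fictitious play in $2\times3$ games. *Games and Economic Behavior* **31**, 152-162.
22. Shapley, L. S. (1964). Some topics in two-person games. *Annals of Mathematics Studies* **52**, 1-28.
23. Smith, M. J. (1984). The stability of a dynamic model of traffic assignment: an application of a method of Lyapunov. *Transportation Science* **18**, 245-252.
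24. Warga, J. (1972). *Optimal Control of Differential and Functional Equations.* New York, Academic Press.
25. Wu, Z., Mu, Y. and Yang, X. (2024). On the convergence of fictitious play algorithm in repeated games via the geometrical approach. arXiv:2412.19216.
26. Zusai, D. (2018). Tempered best response dynamics. *International Journal of Game Theory* **47**, 1-34.
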